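# Exact Scaling Exponents of Gradient Optimization with a Boundedly Varying Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the power-law decay of the squared error under gradient flow can change when the tangent kernel moves during training but stays within a factor $\kappa>1$ of a fixed kernel. The answer is governed by
$$\alpha(\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
Suppose the fixed kernel has a power-law spectrum and gives loss of order $t^{-p}$. If $p<\alpha(\kappa)$, every such moving kernel gives the same order. If $p>\alpha(\kappa)$, the loss can be slowed to $t^{-\alpha(\kappa)}$ and no further. This slowdown is possible even when the target is a single eigenfunction. The exponent can be improved if and only if $p>1$.

The same method gives the worst-case rate of gradient descent with bounded time-varying preconditioners, or equivalently with relative gradient error $\varepsilon$. On smooth convex functions this rate is $\Theta(N^{-\sqrt{1-\varepsilon^2}})$. The classical dimension-free $O(1/N)$ guarantee therefore fails for every $\varepsilon>0$.

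## 1 Introduction

The training loss of a large model often decays like a power of time. For kernel methods this is well understood. The residual follows $\partial_t r_t=-Kr_t$, and the exponent can be read off from the spectrum of $K$ and the coefficients of the target (Yao et al., 2007; Velikanov & Yarotsky, 2021). A neural network follows the same equation with $K$ replaced by a time-dependent tangent kernel $K_t$ (Jacot et al., 2018). In the lazy limit this kernel is frozen (Chizat et al., 2019). In practice it moves, and the measured scaling exponents of networks can differ from those of their kernels (Vyas et al., 2022).

When $K$ has a positive smallest eigenvalue, moderate movement is harmless. An inequality such as $K_t\succeq K/2$ already gives exponential convergence, and bounds of this kind underlie the convergence proofs for overparameterized networks (Du et al., 2019). Power laws arise when the eigenvalues accumulate at zero, and then this argument gives nothing. A kernel that does not commute with $K$ can transfer error from directions that are learned quickly to directions that are learned arbitrarily slowly.

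The same difficulty appears in optimization. Gradient descent with a fixed well-conditioned preconditioner minimizes a smooth convex function at the rate $O(\|x_0-x^*\|^2/N)$. When the preconditioner changes from step to step, the known proofs of this rate need additional assumptions. Both situations lead to one question: *if the kernel or preconditioner changes by at most a constant factor, which convergence exponents survive?*

We answer this question exactly. There is a critical exponent, strictly less than one, below which scaling laws are stable and above which they are not.

### 1.1 Related Work

The closest work on kernel dynamics treats $K_t-K$ as a small perturbation. Bowman & Montúfar (2022) split the dynamics into regression with a freely chosen reference kernel and a deviation term. They bound the effect of the deviation along an eigenvalue $\lambda$ by a multiple of $\sup_t\|K_t-K\|/\lambda$. We also use a splitting with a free reference kernel. Gentile & Welper (2022) obtain Sobolev approximation rates by making the perturbation small both in $L^2$ and in a smoothness norm. Boix-Adserà & Littwin (2023) find the output scaling needed for linearization up to a given time. Nguyen & Mücke (2023) transfer kernel rates to networks whose width grows with the training time. In all of these results the perturbation must vanish as the desired error tends to zero. Ours has constant relative size and acts for all time.

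Bordelon et al. (2025) analyze a solvable model by mean field methods. They predict that feature learning improves an exponent $p<1$ to $2p/(1+p)$. Our results show that bounded changes of the kernel cannot produce such an improvement.

For variable-metric gradient methods, convergence of the iterates and $O(1/N)$ rates are known under summability conditions on the variation of the metric (Combettes & Vũ, 2014; Bonettini & Prato, 2015; Salzo, 2017). Without such conditions, the standard argument replaces $\|x_0-x^*\|$ by the radius of the initial sublevel set, as in Nesterov (2012). For least squares with eigenvalues tending to zero, that radius is infinite. Relative gradient errors are treated in Polyak (1987). Sharp rates are known under strong convexity (de Klerk et al., 2020), and Vernimmen & Glineur (2025) bound gradient norms in the convex case. To our knowledge, the worst-case exponent for function values in terms of the initial distance was not known for any $\kappa>1$, even for quadratics.

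Several of our tools are standard. Potentials of the form $\|x\|^2+ct f(x)$ are surveyed by Bansal & Gupta (2019). The change of variables in Appendix E.1 is familiar from smooth convex interpolation (Taylor et al., 2017). Smoothed maxima of linear forms are a common source of lower bounds (Guzmán & Nemirovski, 2015). Our results are also analogous to sharp regularity theorems for elliptic equations with measurable coefficients, where the exponent depends on the ellipticity ratio (Piccinini & Spagnolo, 1972).

### 1.2 Our Contributions

- In Theorem 3.2 we show that every kernel path with $K\preceq K_t\preceq\kappa K$ learns an eigenfunction with eigenvalue $\lambda$ at least at the rate $(1+\lambda t)^{-\alpha(\kappa)}$. Every scaling law with exponent below $\alpha(\kappa)$ is preserved up to constants.
- In Theorem 3.3 we prove a matching lower bound for every nonzero target. Corollary 3.4 lists all the exponents that bounded kernel movement can produce.
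- In Theorem 3.7 we determine the worst-case rate of gradient descent with bounded time-varying preconditioners. It is $\Theta(N^{-\alpha(\kappa)})$ for quadratics and $\Theta(N^{-2\sqrt\kappa/(1+\kappa)})$ for smooth convex functions.

## 2 Gradient Dynamics and Bounded Kernel Movement

### 2.1 Notations

We work in a real separable Hilbert space $\mathcal H$, and $a\otimes b$ is the operator $x\mapsto\langle b,x\rangle a$. The relations $\lesssim$ and $\asymp$ hold for $t\ge1$ with positive constants independent of $t$, and likewise for discrete time. We fix $\kappa>1$ and set
$$s=\sqrt\kappa,\qquad m=\frac{\kappa+1}2,\qquad d=\frac{\kappa-1}2,\qquad \alpha=\frac{4s}{(1+s)^2},\qquad \beta=\frac{2s}{1+\kappa}.$$
Then $0<\beta<\alpha<1$ and $1-\alpha=(s-1)^2/(s+1)^2$.

### 2.2 Gradient Dynamics

Consider a differentiable model $f_\theta\in\mathcal H$ trained by gradient flow on $\frac12\|f_\theta-f^*\|^2$. Its residual $r_t=f_{\theta_t}-f^*$ satisfies
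$$\partial_t r_t=-K_tr_t, \tag{1}$$
where $K_t=Df_{\theta_t}Df_{\theta_t}^*$ is the tangent kernel. For the population loss $\mathcal H$ is an $L^2$ space, and for the training loss it is $\mathbb R^n$.

Let $K$ be a compact self-adjoint operator with an orthonormal eigenbasis $\phi_i$ and eigenvalues $1\ge\sigma_1\ge\sigma_2\ge\dots>0$.

**Definition 2.1.** A *$\kappa$-path* is a strongly measurable family $(K_t)_{t\geq0}$ of self-adjoint operators with $K\preceq K_t\preceq\kappa K$.

For a given path, (1) has a unique locally Lipschitz solution $r_t=U_tr_0$, and $U_t$ is a linear contraction. Derivatives are understood almost everywhere. Our upper bounds hold for all paths at once, so the path may depend on the target and on the data. We compare the two loss curves
$$\mathcal L(t)=\|r_t\|^2,\qquad \mathcal L_K(t)=\|e^{-tK}r_0\|^2.$$

Since $K^{1/2}$ is injective with dense range, the form $(K^{1/2}a,K^{1/2}b)\mapsto\langle a,K_tb\rangle$ defines a self-adjoint operator $P_t$. It satisfies $I\preceq P_t\preceq\kappa I$ and $K_t=K^{1/2}P_tK^{1/2}$. Define the gradient $g_t=K^{1/2}r_t$ and the velocity $v_t=-P_tg_t$. Then
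$$\partial_tr_t=K^{1/2}v_t,\qquad \mathcal L'(t)=2\langle v_t,g_t\rangle. \tag{2}$$

### 2.3 Deviations Are Bounded by Dissipation

The possible velocities are described by one quadratic form, which we write in three ways:
$$\begin{aligned}Q(v,g)&:=\|v\|^2+(\kappa+1)\langle v,g\rangle+\kappa\|g\|^2\\&=\|v+mg\|^2-d^2\|g\|^2\\&=\|v+sg\|^2+(s-1)^2\langle v,g\rangle.\end{aligned} \tag{3}$$
The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *We have $v=-Pg$ for some self-adjoint $P$ with $I\preceq P\preceq\kappa I$ if and only if $Q(v,g)\le0$. For $g\ne0$, one can take $P$ to be a multiple of $I$ plus an operator of rank at most two, depending smoothly on $(v,g)$.*

The last line of (3) singles out $\sqrt\kappa K$ as the reference kernel. With $w_t=v_t+sg_t$, it gives
$$\partial_tr_t=-sKr_t+K^{1/2}w_t,\qquad \|w_t\|^2\le-\tfrac12(s-1)^2\mathcal L'(t). \tag{4}$$
Thus the deviation $w_t$ can be large only while the loss is falling quickly. This yields a monotone quantity.

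**Lemma 2.3.** *Suppose $r_0=K^{1/2}\theta_0$, and let $t_0>0$. Along any $\kappa$-path we have $r_t=K^{1/2}\theta_t$ with $\theta_t=\theta_0+\int_0^tv_\tau\,d\tau$, and*
$$(t+t_0)^{\alpha-1}\Big(\|\theta_t\|^2+\tfrac12(1+s)^2(t+t_0)\mathcal L(t)\Big)$$
*is nonincreasing.*

For a frozen kernel, the squared RKHS norm $\|\theta_t\|^2$ of the residual decreases. Lemma 2.3 allows it to grow like $t^{1-\alpha}$, and our lower bounds attain this growth.

## 3 Main Results

The upper bounds need no further hypotheses. The lower bounds need some condition on the spectrum, since in finite dimension the loss eventually decays exponentially. We use the following one and say explicitly where it applies.

**Assumption 3.1.** Among the eigenvalues of $K$ there is a sequence $\mu_1>\mu_2>\dots\to0$ with $\mu_j/\mu_{j+1}\le1+C\mu_{j+1}^{\delta}$, for some $C>0$ and $\delta\in(0,1]$.

This holds for $\sigma_i=i^{-b}$ with any $b>0$. It also holds for the two-layer ReLU tangent kernel on the circle, whose eigenvalues at positive even frequencies are a rational function of the frequency (Basri et al., 2019).

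### 3.1 Scaling Laws for the Squared Error

Our first theorem, proved in Appendix B, describes what a moving kernel cannot change.

**Theorem 3.2.** *The following hold for every $\kappa$-path, with constants independent of the path.*

1. *If $r_0$ lies in the span of the eigenfunctions with eigenvalue at least $\lambda$, then for all $t\ge0$,*
$$\mathcal L(t)\le\tfrac32(1+\lambda t)^{-\alpha}\|r_0\|^2.$$
2. *Suppose $\mathcal L_K(t)\lesssim t^{-p}$ with $p>0$. If $p\neq\alpha$, then $\mathcal L(t)\lesssim t^{-\min\{p,\alpha\}}$. If $p=\alpha$, then $\mathcal L(t)\lesssim t^{-\alpha}\log^2(1+t)$.*
3. *If $\mathcal L_K(t)\asymp t^{-p}$ with $0<p<\alpha$, then $\mathcal L(t)\asymp t^{-p}$.*

By part 1, an eigenfunction is still learned on the time scale $1/\lambda$. However, the decay $e^{-2\lambda t}$ has been replaced by a power law. The next theorem, proved in Appendix C, shows that this is unavoidable.

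**Theorem 3.3.** *Let Assumption 3.1 hold. For every $r_0\ne0$ and every finite $q\ge\alpha$, there is a smooth $\kappa$-path with $K_0=mK$ such that*
$$\mathcal L(t)\asymp\mathcal L_K(mt)+t^{-q}.$$
*Each $K_t$ is a multiple of $K$ plus an operator of rank at most two.*

These paths are tangent kernels of smooth models trained by gradient flow (Appendix C.3). The models are constructed for the purpose, and we make no claim that a standard architecture attains the worst case.

Say that a path has *exponent* $q\in[0,\infty]$ if $-\log\mathcal L(t)/\log t\to q$.

**Corollary 3.4.** *Let Assumption 3.1 hold, and suppose $\mathcal L_K(t)\asymp t^{-p}$. The set of exponents of $\kappa$-paths is exactly as follows.*

| Exponent of the fixed kernel | Attainable exponents |
|---|---|
| $0<p\le\alpha$ | $\{p\}$ |
| $\alpha<p\le1$ | $[\alpha,p]$ |
| $p>1$ | $[\alpha,\infty]$ |

For example, $\alpha(2)\approx0.971$ and $\alpha(9)=3/4$. As $\kappa\downarrow1$, the critical exponent increases only to $1$. Hence a scaling law with $p\geq1$ can be destroyed by an arbitrarily small relative movement of the kernel, whereas one with $p<1$ tolerates a definite amount.

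The hypothesis on the path can be relaxed in two ways. First, suppose only that
$$K-d\delta_0I\preceq K_t\preceq\kappa K+d\delta_0I$$
for some $\delta_0>0$, which allows $K_t$ to have finite rank. Then $K_t+m\delta_0I$ is a $\kappa$-path for $K+\delta_0I$, with residual $e^{-m\delta_0t}r_t$. The proof of part 1 uses neither compactness nor the normalization of $K$. So parts 1 and 2 remain valid with an extra factor $e^{2m\delta_0t}$.

Second, if $c_tK\preceq K_t\preceq\kappa c_tK$ for a positive continuous function $c_t$, all results apply in the time variable $\int_0^tc_\tau\,d\tau$. An example is a linear network of depth $D\geq2$ on fixed features, with scalar output and balanced initialization. Arora et al. (2018) show that its end-to-end weight vector follows
$$\partial_t\theta=-\|\theta\|^{2-2/D}\Big(I+(D-1)\frac{\theta\otimes\theta}{\|\theta\|^2}\Big)\nabla\ell(\theta). \tag{5}$$

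**Corollary 3.5.** *Let $\theta_t$ solve (5) with $\ell(\theta)=\frac12\|K^{1/2}\theta-f^*\|^2$ and $\ell(\theta_0)<\ell(0)$. If $\|e^{-tK}f^*\|^2\asymp t^{-p}$ with $0<p<\alpha(D)$, then*
$$\ell(\theta_t)\asymp t^{-Dp/(1+(D-1)p)}.$$

For $D=2$ this is the exponent that Bordelon et al. (2025) predict for their related model. In (5), the improvement comes entirely from growth in the scale of the kernel.

Stability also extends to noisy labels. Take $\mathcal H=\mathbb R^n$ with inner product $\frac1n\sum_ia_ib_i$. Let the labels be $Y=f^*+\xi$, where the coordinates of $\xi$ are independent and centered with variance $\varsigma^2$. Let $\partial_tf_t=-K_t(f_t-Y)$ and $f_0=0$.

**Corollary 3.6.** *If $\|K^{-p/2}f^*\|\le R$ with $0<p<\alpha$, then for $t\ge1$,*
$$\mathbb E\sup_{\kappa\text{-paths}}\|f_t-f^*\|^2\le C_{\kappa,p}\Big(R^2t^{-p}+\frac{\varsigma^2}n\sum_i\min\{1,t\sigma_i\}\Big).$$

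For $\sigma_i=i^{-b}$ with $b>1$, stopping at $t=n^{b/(pb+1)}$ gives risk $O(n^{-pb/(pb+1)})$. This is the minimax rate under Gaussian noise (Pinsker, 1980), and it holds even if the kernel adapts to the noise. Corollaries 3.5 and 3.6 are proved in Appendix D.

### 3.2 Gradient Descent with Varying Preconditioners

Let $f:\mathcal H\to\mathbb R$ be convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Suppose it has a minimizer $x^*$. Consider
$$x_{k+1}=x_k-\eta P_k\nabla f(x_k),\qquad I\preceq P_k\preceq\kappa I, \tag{6}$$
where the self-adjoint operators $P_k$ are otherwise arbitrary. The following theorem is proved in Appendix E.

**Theorem 3.7.**

1. *Let $\eta=\frac{2}{(\kappa+1)L}$. Every sequence (6) satisfies, for all $N\ge1$,*
$$f(x_N)-f(x^*)\le C_\kappa L\|x_0-x^*\|^2N^{-\beta}.$$
*If $f$ is quadratic, the same holds with $\alpha$ in place of $\beta$.*
2. *For all $L,\eta>0$, there are a convex $L$-smooth function on $\ell^2$ and a sequence (6) with $x_0\neq x^*$ such that, for all $N\geq1$,*
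$$f(x_N)-f(x^*)\ge c\,L\|x_0-x^*\|^2N^{-\beta},$$
*where $c=c(\kappa,\eta L)>0$. There is also a quadratic example with $\alpha$ in place of $\beta$. In that example the minimizer is unique and $\|x_N-x^*\|^2\asymp N^{1-\alpha}$.*

Part 1 covers smaller step sizes by enlarging $L$. For a given $N$, the lower bounds already hold in dimension at most $2N+2$. Indeed, the examples have $x^*=0$, so we may restrict $f$ to the span of the first $N+1$ iterates and gradients and apply Lemma 2.2 there.

The quadratic example also shows that variable-metric iterates in a Hilbert space can be unbounded, however close $\kappa$ is to one. The summability conditions in the convergence theorems cited above therefore cannot simply be dropped.

By Lemma 2.2 and the second line of (3), the vectors $P\nabla f/m$ are exactly those within relative distance $d/m$ of $\nabla f$. Taking $\kappa=(1+\varepsilon)/(1-\varepsilon)$ gives $d/m=\varepsilon$, $\beta=\sqrt{1-\varepsilon^2}$ and $\alpha=2\beta/(1+\beta)$. This proves the following.

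**Corollary 3.8.** *Fix $\varepsilon\in(0,1)$. Let $x_{k+1}=x_k-\tilde g_k/L$, where $\|\tilde g_k-\nabla f(x_k)\|\le\varepsilon\|\nabla f(x_k)\|$. Up to constants depending only on $\varepsilon$, the worst case of $\frac{f(x_N)-f(x^*)}{L\|x_0-x^*\|^2}$ is*
$$N^{-\sqrt{1-\varepsilon^2}}\ \text{ over smooth convex functions},\qquad N^{-\frac{2\sqrt{1-\varepsilon^2}}{1+\sqrt{1-\varepsilon^2}}}\ \text{ over convex quadratics}.$$

## 4 Conclusion and Future Directions

Kernel movement within a factor $\kappa$ preserves every scaling law with exponent below $4\sqrt\kappa/(1+\sqrt\kappa)^2$, and it can reduce any larger exponent to that value. For smooth convex objectives the worst-case exponent is $2\sqrt\kappa/(1+\kappa)$. Both numbers come from comparing the dynamics with gradient flow at the geometric mean speed and bounding the deviation by the dissipation.

We do not know whether the logarithmic factor at $p=\alpha$ is needed. It would also be interesting to find the exponents for methods with momentum, and to identify the architectures and adaptive optimizers whose kernels avoid the slow paths constructed here.

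# Appendix

## A Velocities and the Monotone Quantity

**Proof of Lemma 2.2.** The condition $I\preceq P\preceq\kappa I$ is equivalent to $\|P-mI\|\le d$. So $v=-Pg$ implies $\|v+mg\|\le d\|g\|$, which is $Q(v,g)\le0$.

Conversely, suppose $Q(v,g)\le0$. If $g=0$, then $v=0$ and any $P$ works. Otherwise put $u=g/\|g\|$ and $e=-(v+mg)/\|g\|$, so that $\|e\|\le d$. Define
$$P=mI+e\otimes u+u\otimes e-\langle e,u\rangle I.$$
Then $Pg=mg+\|g\|e=-v$. The spectrum of $e\otimes u+u\otimes e$ is contained in $\{0,\langle e,u\rangle\pm\|e\|\}$. Hence $\|P-mI\|\le\|e\|\le d$. ∎

**Proof of Lemma 2.3.** The formula for $r_t$ follows from (2). Thus $g_t=K\theta_t$ and $\langle\theta_t,g_t\rangle=\mathcal L(t)$. Put $B=(1+s)^2$, $T=t+t_0$ and $V=\|\theta_t\|^2+\frac12BT\mathcal L$. Using $v_t=w_t-sg_t$, the identity $B-4s=(s-1)^2$ and (4), we obtain
$$\begin{aligned}V'&=2\langle\theta_t,w_t\rangle+\tfrac12(s-1)^2\mathcal L+\tfrac12BT\mathcal L'\\&\le2\|\theta_t\|\|w_t\|-\frac{BT}{(s-1)^2}\|w_t\|^2+\tfrac12(s-1)^2\mathcal L\\&\le\frac{(s-1)^2}{BT}\|\theta_t\|^2+\tfrac12(s-1)^2\mathcal L\;=\;\frac{1-\alpha}{T}V.\end{aligned}$$
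Therefore $T^{\alpha-1}V$ is nonincreasing. ∎

## B Proof of Theorem 3.2

The upper bounds come from applying Lemma 2.3 to each dyadic block of the spectrum. For the lower bound we first control the displacement $\Delta_t=\int_0^tv_\tau\,d\tau$.

**Lemma B.1.** *Along any $\kappa$-path, for all $t,\tau>0$,*
$$\sqrt{\mathcal L_K(\tau)}\le\sqrt{\mathcal L(t)}+\|\Delta_t\|/\sqrt\tau. \tag{7}$$
*Suppose also that $\mathcal L(t)\lesssim t^{-q}$. If $0<q<1$, then $\|\Delta_t\|\lesssim t^{(1-q)/2}$. If $q>1$, then $r_0$ lies in the range of $K^{1/2}$.*

*Proof.* By (2), $r_0=r_t-K^{1/2}\Delta_t$. Applying $e^{-\tau K}$ and using $\|K^{1/2}e^{-\tau K}\|\le\tau^{-1/2}$ gives (7).

Since $P_t^2\preceq\kappa P_t$, we have $\|v_t\|^2\le-\frac\kappa2\mathcal L'(t)$. By Cauchy–Schwarz,
$$\int_a^b\|v_t\|\,dt\le\sqrt{\tfrac\kappa2(b-a)\mathcal L(a)}.$$
The interval $[0,1]$ contributes $O(1)$, and $[2^j,2^{j+1}]$ contributes $O(2^{j(1-q)/2})$. Summing proves the claim for $q<1$. For $q>1$, the displacement converges and $r_t\to0$, so $r_0=-K^{1/2}\lim_t\Delta_t$. ∎

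**Part 1.** Here $r_0=K^{1/2}\theta_0$ with $\|\theta_0\|^2\le\|r_0\|^2/\lambda$. Lemma 2.3 with $t_0=1/\lambda$ gives
$$\mathcal L(t)\le\Big(\|r_0\|^2+\frac{2\lambda\|\theta_0\|^2}{(1+s)^2}\Big)(1+\lambda t)^{-\alpha}\le\tfrac32(1+\lambda t)^{-\alpha}\|r_0\|^2.$$

**Part 2.** For $j\ge0$, let $\Pi_j$ be the spectral projection of $K$ onto $(2^{-j-1},2^{-j}]$. Keep the path fixed and apply part 1 to each $\Pi_jr_0$. By linearity of $U_t$,
$$\|U_tr_0\|\le\sqrt{3/2}\,\sum_{j\ge0}(1+2^{-j-1}t)^{-\alpha/2}\|\Pi_jr_0\|. \tag{8}$$
We have $\|\Pi_jr_0\|^2\le e^2\mathcal L_K(2^j)\lesssim2^{-jp}$, so
$$\|U_tr_0\|\lesssim t^{-\alpha/2}\sum_{2^j\le t}2^{j(\alpha-p)/2}+\sum_{2^j>t}2^{-jp/2}.$$
The right side is $O(t^{-p/2})$ if $p<\alpha$ and $O(t^{-\alpha/2})$ if $p>\alpha$. It is $O(t^{-\alpha/2}\log(1+t))$ if $p=\alpha$.

**Part 3.** Part 2 gives the upper bound, and Lemma B.1 then gives $\|\Delta_t\|\le Ct^{(1-p)/2}$. Taking $\tau=Mt$ with $M\geq1$ in (7) yields
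$$\sqrt{\mathcal L(t)}\ge\big(cM^{-p/2}-CM^{-1/2}\big)t^{-p/2}.$$
Since $p<1$, the coefficient is positive for a large fixed $M$. ∎

## C Slow and Fast Kernel Paths

Equality in the proof of Lemma 2.3 requires $w_t$ to be parallel to $\theta_t$. We therefore take a fixed-kernel trajectory and multiply it by a growing scalar. The construction has three steps.

- Choose a starting vector whose spectral measure approximates a power law.
- Show that the amplified trajectory satisfies $Q\le0$ at large times.
- Add a small multiple of it to the trajectory of the given target.

We begin with the scalar inequality that fixes the parameters. For $q\ge\alpha$, let
$$\rho=\frac{(s-1)^2}s,\qquad\omega=2(1-\alpha),\qquad\nu=q-1+\omega,\qquad\Psi(x)=x^2-\rho\nu(\nu+1-x).$$
Then $\nu\ge1-\alpha>0$ and $\rho\alpha=4(1-\alpha)$. Hence $\Psi(\omega)=4(1-\alpha)^2-\rho\nu q\le0$. Since $\Psi'\ge\rho\nu$ on $[0,\infty)$,
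$$\Psi(\omega-x)\le-\rho\nu x\qquad\text{for }0\le x\le\omega. \tag{9}$$

### C.1 Proof of Theorem 3.3

**Step 1: the starting vector.** Let $\psi_j$ be a unit eigenvector for $\mu_j$, with its sign chosen so that $\langle r_0,\psi_j\rangle\ge0$. Define
$$u=\sum_ju_j\psi_j\in\mathcal H,\qquad u_j=\Big(\int_{\mu_{j+1}}^{\mu_j}\lambda^{\nu-1}d\lambda\Big)^{1/2},\qquad M_i(t)=\langle u,K^ie^{-2stK}u\rangle.$$
We claim that for $i=0,1,2$,
$$M_i(t)=\Gamma(\nu+i)(2st)^{-\nu-i}\big(1+O(t^{-\delta})\big). \tag{10}$$
Write $\tau=2st$. For $\lambda\in[\mu_{j+1},\mu_j]$, Assumption 3.1 gives $\mu_j-\lambda\le C\lambda^{1+\delta}$ and $\mu_j\le(1+C)\lambda$. By the mean value theorem,
$$\big|\mu_j^ie^{-\tau\mu_j}-\lambda^ie^{-\tau\lambda}\big|\le C'\lambda^{i+\delta}(1+\tau\lambda)e^{-\tau\lambda}.$$
Integrating against $\lambda^{\nu-1}d\lambda$ and summing over $j$ gives
$$M_i(t)=\int_0^{\mu_1}\lambda^{\nu+i-1}e^{-\tau\lambda}d\lambda+O(\tau^{-\nu-i-\delta}).$$
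The integral over $(\mu_1,\infty)$ is exponentially small, which proves (10).

**Step 2: amplification.** Choose a smooth function $A\ge0$ that vanishes near $t=0$ and equals $t^{\omega/2}\exp(t^{-\delta/2}/\delta)$ for $t\ge1$. Set $y_t=A(t)e^{-stK}u$. For $t\ge1$,
$$y_t'+sKy_t=a_ty_t,\qquad a_t=\frac{\omega-t^{-\delta/2}}{2t}.$$
The last line of (3), together with (10), gives
$$\begin{aligned}Q(y_t',Ky_t)&=A^2\big[a_t^2M_0+(s-1)^2(a_tM_1-sM_2)\big]\\&=\frac{A^2M_0}{4t^2}\Big[\Psi(\omega-t^{-\delta/2})+O(t^{-\delta})\Big].\end{aligned}$$
By (9), this is negative for all $t$ beyond some $t_1$. By the second line of (3),
$$\|y_t'+mKy_t\|\le d\|Ky_t\|\qquad\text{for }t\ge t_1. \tag{11}$$
Moreover, $\|K^{1/2}y_t\|^2=A^2M_1\asymp t^{\omega-\nu-1}=t^{-q}$.

**Step 3: adding the target.** For $\zeta>0$, define
$$r_t=e^{-mtK}r_0+\zeta K^{1/2}y_t,\qquad \bar g_t=K^{1/2}e^{-mtK}r_0.$$
Then $g_t=K^{1/2}r_t=\bar g_t+\zeta Ky_t$, and $\partial_tr_t=K^{1/2}v_t$ with $v_t=-m\bar g_t+\zeta y_t'$. Consequently
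$$v_t+mg_t=\zeta(y_t'+mKy_t).$$
Our choice of signs gives $\langle\bar g_t,Ky_t\rangle\ge0$, so
$$\|g_t\|\ge\max\{\|\bar g_t\|,\zeta\|Ky_t\|\}>0.$$
For $t\ge t_1$, inequality (11) now gives $\|v_t+mg_t\|\le d\|g_t\|$. On $[0,t_1]$ we have $\|g_t\|\ge\|\bar g_{t_1}\|>0$, and $y_t'+mKy_t$ is bounded. The same inequality therefore holds there once $\zeta$ is small enough.

Lemma 2.2 provides a smooth family $P_t$ with $v_t=-P_tg_t$, and its formula gives $P_t=mI$ near $t=0$. Thus $r_t$ solves (1) for the $\kappa$-path $K_t=K^{1/2}P_tK^{1/2}$, which has the stated form. The two summands of $r_t$ have nonnegative inner product. Hence
$$\mathcal L(t)\asymp\|e^{-mtK}r_0\|^2+\zeta^2\|K^{1/2}y_t\|^2\asymp\mathcal L_K(mt)+t^{-q}.\qquad∎$$

### C.2 Proof of Corollary 3.4

We have $\int_0^\infty\mathcal L_K(t)\,dt=\sum_i\langle r_0,\phi_i\rangle^2/(2\sigma_i)$. So $r_0$ lies in the range of $K^{1/2}$ exactly when $p>1$.

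**No other exponents occur.** Let a path have exponent $q$. Theorem 3.2 gives $q\ge\min\{p,\alpha\}$. Suppose that $p<1$ and $q>p$. Choose $q'$ with $p<q'<\min\{q,1\}$, so that $\mathcal L(t)\lesssim t^{-q'}$. Lemma B.1 with $\tau=t$ gives $\mathcal L_K(t)\lesssim t^{-q'}$, a contradiction. If $p=1$ and $q>1$, Lemma B.1 places $r_0$ in the range of $K^{1/2}$, again a contradiction.

**All listed exponents occur.** The constant path has exponent $p$, and Theorem 3.3 gives every $q\in[\alpha,p]$. It remains to treat $p>1$. Write $r_0=K^{1/2}\theta_0$, and let $\theta^\lambda$ be the component of $\theta_0$ on eigenvalues below $\lambda$. Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ near $1$, with $|\chi'|\le2$. For $0\le t\le1$, set
$$\theta_t=e^{-mtK}\big(\theta_0-\chi(t)\theta^\lambda\big),\qquad v_t=\theta_t',\qquad g_t=K\theta_t.$$
Then $\|v_t+mg_t\|\le2\|\theta^\lambda\|$, which tends to zero with $\lambda$. Fix $i$ with $\langle\theta_0,\phi_i\rangle\ne0$. For $\lambda\le\sigma_i$ we have $\|g_t\|\ge\sigma_ie^{-m}|\langle\theta_0,\phi_i\rangle|$.

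For small $\lambda$, Lemma 2.2 therefore shows that $K^{1/2}\theta_t$ is the residual of a $\kappa$-path on $[0,1]$. At time $1$, this residual is a nonzero finite combination of eigenfunctions. Continuing with $mK$ gives exponent $\infty$. Continuing with the path of Theorem 3.3 gives any finite $q\ge\alpha$. ∎

### C.3 Realization by a Smooth Model

Take a smooth $\kappa$-path with $r_0\ne0$. Then $g_t\neq0$ for all $t$, and we may define
$$e_t=-\frac{P_t^{1/2}g_t}{\|P_t^{1/2}g_t\|},\qquad z(t)=\int_0^t\|P_\tau^{1/2}g_\tau\|\,d\tau.$$
The function $z$ has a smooth inverse $t(z)$. Consider the model with a scalar parameter $z$, ranging over the image of $z(\cdot)$, and a parameter $\vartheta\in\mathcal H$:
$$f_{z,\vartheta}=f^*+r_t+K^{1/2}P_t^{1/2}(I-e_t\otimes e_t)\vartheta,\qquad t=t(z).$$
At $\vartheta=0$ we have $\partial_zf=K^{1/2}P_t^{1/2}e_t$, so the tangent kernel is $K^{1/2}P_tK^{1/2}=K_t$. The gradient of $\frac12\|f-f^*\|^2$ at that point is $(-\|P_t^{1/2}g_t\|,0)$. Hence $(z(t),0)$ is a gradient flow trajectory with the prescribed kernels and residuals.

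## D Deep Linear Networks and Noisy Labels

**Proof of Corollary 3.5.** The loss is nonincreasing and $\ell(\theta_0)<\ell(0)$, so $\theta$ stays bounded away from zero. Introduce the time $\tau$ by $d\tau=\|\theta\|^{2-2/D}dt$. In this time the vector field has linear growth, so the solution exists for all $\tau\geq0$. The residual $K^{1/2}\theta-f^*$ follows a $D$-path, with displacement $\Delta_\tau=\theta_\tau-\theta_0$.

Since $\|e^{-\tau K}K^{1/2}\theta_0\|\le\|\theta_0\|/\sqrt\tau$ and $p<1$, we have $\mathcal L_K(\tau)\asymp\tau^{-p}$. Theorem 3.2 gives $\mathcal L(\tau)\asymp\tau^{-p}$, and Lemma B.1 gives $\|\Delta_\tau\|\lesssim\tau^{(1-p)/2}$. For the reverse bound, (7) gives, for $\tau\ge M\geq1$,
$$\|\Delta_\tau\|\ge\sqrt{\tau/M}\,\Big(\sqrt{\mathcal L_K(\tau/M)}-\sqrt{\mathcal L(\tau)}\Big)\ge M^{-1/2}(cM^{p/2}-C)\,\tau^{(1-p)/2}.$$
Fixing $M$ large shows that $\|\theta_\tau\|\asymp\tau^{(1-p)/2}$. Therefore
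$$t=\int_0^\tau\|\theta_{\tau'}\|^{-2+2/D}d\tau'\asymp\tau^{(1+(D-1)p)/D}.$$
Substituting this into $\mathcal L\asymp\tau^{-p}$ proves the claim. ∎

**Proof of Corollary 3.6.** For every path, $f_t-f^*=-U_tf^*+(I-U_t)\xi$. Since $\|\Pi_jf^*\|\le2^{-jp/2}R$, inequality (8) gives $\|U_tf^*\|^2\le C_{\kappa,p}R^2t^{-p}$.

For any $h\in\mathcal H$, the vector $b_t=(I-U_t)h$ satisfies $b_t'=K_t(h-b_t)$ and $b_0=0$. Completing the square gives
$$\partial_t\|b_t\|^2=2\langle b_t,K_t(h-b_t)\rangle\le\tfrac12\langle h,K_th\rangle\le\tfrac\kappa2\langle h,Kh\rangle.$$
So $\|(I-U_t)h\|^2\le\frac{\kappa t}2\langle h,Kh\rangle$. Apply this to the component of $\xi$ on eigenvalues below $1/t$, and use $\|I-U_t\|\le2$ for the remaining component. We obtain
$$\|(I-U_t)\xi\|^2\le8\kappa\sum_i\min\{1,t\sigma_i\}\langle\xi,\phi_i\rangle^2.$$
The right side does not depend on the path, and $\mathbb E\langle\xi,\phi_i\rangle^2=\varsigma^2/n$. ∎

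## E Proof of Theorem 3.7

Translate so that $x^*=0$ and $f(0)=0$. Replacing $f$ by $\eta f$, we may take the step size to be $1$ and the smoothness constant to be $\Lambda=\eta L$. Write $g_k=\nabla f(x_k)$ and $v_k=x_{k+1}-x_k$. By Lemma 2.2, the sequences (6) are exactly those with $Q(v_k,g_k)\le0$ for all $k$.

### E.1 Upper Bounds

Here $\Lambda=1/m$, and all constants depend only on $\kappa$. We first change variables to obtain a discrete form of (4). We then repeat the argument of Lemma 2.3.

**Change of variables.** A convex $(1/m)$-smooth function satisfies
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac m2\|\nabla f(x)-\nabla f(y)\|^2$$
for all $x,y$ (Nesterov, 2004, Theorem 2.1.5; the proof holds in any Hilbert space). Set
$$z_k=x_k-mg_k,\qquad\varphi_k=f(x_k)-\tfrac m2\|g_k\|^2,\qquad u_k=z_{k+1}-z_k.$$
For $(x,y)=(x_k,x_{k+1})$ and $(x,y)=(0,x_k)$, the inequality becomes
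$$\langle g_{k+1},u_k\rangle\ge\varphi_{k+1}-\varphi_k,\qquad\langle g_k,z_k\rangle\ge h\varphi_k, \tag{12}$$
with $h=1$. If $f$ is quadratic, then $\langle g_k,z_k\rangle=2\varphi_k$, and we take $h=2$.

**Deviation bound.** Since $u_k+mg_{k+1}=v_k+mg_k$, the second line of (3) gives
$$Q(u_k,g_{k+1})\le d^2\big(\|g_k\|^2-\|g_{k+1}\|^2\big).$$
Define
$$w_k=u_k+sg_{k+1},\qquad E_k=\varphi_k+\tfrac{(s+1)^2}4\|g_k\|^2=f(x_k)+\tfrac s2\|g_k\|^2.$$
We have $d^2=(s-1)^2(s+1)^2/4$. The third line of (3) and the first inequality in (12) therefore give
$$\|w_k\|^2\le(s-1)^2(E_k-E_{k+1}). \tag{13}$$

**Potential.** Let $B=2hs+(s-1)^2$ and $a=(s-1)^2/B\in(0,1)$. Then $1-a=\beta$ for $h=1$, and $1-a=\alpha$ for $h=2$. Set $V_k=\|z_k\|^2+B(k+1)E_k$. By the second inequality in (12),
$$\|z_{k+1}\|^2-\|z_k\|^2\le2\langle z_{k+1},u_k\rangle\le2\langle z_{k+1},w_k\rangle-2hs\varphi_{k+1}.$$
Combining this with (13),
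$$\begin{aligned}V_{k+1}-V_k&\le2\langle z_{k+1},w_k\rangle-\frac{k+1}a\|w_k\|^2+BE_{k+1}-2hs\varphi_{k+1}\\&\le\frac a{k+1}\|z_{k+1}\|^2+aBE_{k+1}+\frac{hs(s+1)^2}2\|g_{k+1}\|^2\\&\le\frac a{k+1}V_{k+1}+C\|g_{k+1}\|^2.\end{aligned}$$
Iterating gives
$$V_N\le\prod_{k=1}^N\Big(1-\frac ak\Big)^{-1}\Big(V_0+C\sum_{k\ge1}\|g_k\|^2\Big).$$
The product is $O(N^a)$. Smoothness gives $V_0\le C\|x_0\|^2$ and
$$f(x_{k+1})\le f(x_k)-\langle g_k,P_kg_k\rangle+\frac{\|P_kg_k\|^2}{\kappa+1}\le f(x_k)-\frac{\|g_k\|^2}{\kappa+1},$$
where we used $P_k^2\preceq\kappa P_k$ and $P_k\succeq I$. Hence $\sum_k\|g_k\|^2\le(\kappa+1)f(x_0)\le\|x_0\|^2$. We conclude that
$$f(x_N)\le E_N\le\frac{V_N}{B(N+1)}\le C\|x_0\|^2N^{a-1}.$$
Undoing the scaling multiplies the right side by $1/\eta=mL$. This proves part 1. ∎

### E.2 Lower Bound for Quadratics

In this subsection and the next, constants depend only on $\kappa$ and $\Lambda$. It suffices to verify $Q(v_k,g_k)\le0$ for $k\ge k_0$, since we can start the algorithm at $x_{k_0}$ and shift the index.

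Take $\rho,\omega,\nu,\Psi$ from Appendix C with $q=\alpha$, so that $\nu=1-\alpha$. Let $\bar\lambda=\min\{1,s\Lambda\}$ and $\mathcal H=L^2((0,\bar\lambda),\lambda^{\nu-1}d\lambda)$, which is isometric to $\ell^2$. The function
$$f(x)=\frac1{2s}\int_0^{\bar\lambda}x(\lambda)^2\lambda^{\nu}\,d\lambda$$
has gradient $\lambda x/s$. It is convex and $\Lambda$-smooth, with unique minimizer $0$. For $k\geq k_0\geq\omega^{-2}$, set
$$x_k(\lambda)=A_k(1-\lambda)^k,\qquad A_{k_0}=1,\qquad A_{k+1}=(1+a_k)A_k,\qquad a_k=\frac{\omega-k^{-1/2}}{2k}\geq0.$$
The asymptotics of the beta function give, for $i=0,1,2$,
$$M_i:=\int_0^{\bar\lambda}\lambda^{\nu+i-1}(1-\lambda)^{2k}d\lambda=\Gamma(\nu+i)(2k)^{-\nu-i}\big(1+O(1/k)\big).$$
We have $v_k=(a_k-(1+a_k)\lambda)x_k$ and $v_k+sg_k=a_k(1-\lambda)x_k$. Therefore
$$Q(v_k,g_k)\le A_k^2\big[a_k^2M_0+\rho(a_kM_1-M_2)\big]=\frac{A_k^2M_0}{4k^2}\Big[\Psi(\omega-k^{-1/2})+O(1/k)\Big].$$
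By (9), this is negative for all $k\geq k_0$ once $k_0$ is large. Finally $A_k^2\asymp k^\omega$, so
$$f(x_k)\asymp k^{\omega-\nu-1}=k^{-\alpha},\qquad\|x_k\|^2\asymp k^{\omega-\nu}=k^{1-\alpha}.\qquad∎$$

### E.3 Lower Bound for Smooth Convex Functions

We first prescribe the gradients. We then find points at which these gradients occur, and finally check that consecutive points satisfy $Q\leq0$.

**The function.** Let $a=1-\beta$ and $n_k=k^{-1-\beta}$. In $\ell^2$ with standard basis $(e_i)$, define
$$g_k=\sum_{i\ge k}\sqrt{n_i-n_{i+1}}\,e_i,\qquad\text{so that}\qquad\langle g_j,g_k\rangle=n_{\max\{j,k\}}.$$
Let $\varphi(z)=\sup_j\langle g_j,z\rangle$. This function is convex and Lipschitz, and it is nonnegative because $g_j\to0$. Its Moreau envelope
$$f(x)=\min_z\Big\{\varphi(z)+\tfrac\Lambda2\|x-z\|^2\Big\}$$
is convex and $\Lambda$-smooth, with minimum $f(0)=0$. If $g\in\partial\varphi(z)$, then $z$ attains the minimum for $x=z+g/\Lambda$. At that point $\nabla f(x)=g$ and $f(x)\ge\varphi(z)$.

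**The iterates.** Define
$$y_k=\sum_{l\ge k}(k/l)^ag_l,\qquad z_k=s(1+k^{-1/2})y_k,\qquad x_k=z_k+g_k/\Lambda.$$
The series converges absolutely because $a+(1+\beta)/2>1$. For every $j$,
$$\langle g_j,y_k\rangle=\sum_{l\ge k}(k/l)^an_{\max\{j,l\}}\le\sum_{l\ge k}(k/l)^an_l=\langle g_k,y_k\rangle.$$
Thus $g_k\in\partial\varphi(z_k)$, and so $\nabla f(x_k)=g_k$. Since $l^{-a}n_l=l^{-2}$, we also have
$$\begin{aligned}\langle g_k,y_k\rangle&=k^a\sum_{l\ge k}l^{-2}=kn_k\big(1+O(1/k)\big),\\ \|y_k\|^2&=k^{2a}\sum_{j\ge k}j^{-a}\Big(j^{-2}+2\sum_{l>j}l^{-2}\Big)=\frac2ak^2n_k\big(1+O(1/k)\big).\end{aligned} \tag{14}$$
In particular, $f(x_k)\ge\varphi(z_k)=\langle g_k,z_k\rangle\asymp k^{-\beta}$.

**The steps satisfy $Q\le0$.** Put $\epsilon=k^{-1/2}$, $\hat y=y_k/k$ and $v^\circ=s(a\hat y-g_k)$. The recursion $y_{k+1}=(1+1/k)^a(y_k-g_k)$ gives
$$z_{k+1}-z_k=(1+\epsilon)v^\circ-\tfrac{s\epsilon}2\hat y+O(1/k)\,\hat y+O(1/k)\,g_k, \tag{15}$$
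where the $O(1/k)$ terms are scalars. By (14), each of the following holds up to an error $O(n_k/k)$:
$$\|v^\circ\|^2=\kappa n_k,\qquad\langle v^\circ,g_k\rangle=-s\beta n_k=-\frac{2\kappa}{\kappa+1}n_k,\qquad\langle v^\circ,\hat y\rangle=sn_k,\qquad\langle g_k,\hat y\rangle=n_k.$$
The first two identities give
$$Q\big((1+\epsilon)v^\circ,g_k\big)=\kappa n_k\big[(1+\epsilon)^2-2(1+\epsilon)+1\big]+O(n_k/k)=O(n_k/k).$$
Using (15), the last two identities and $\|\hat y\|^2=O(n_k)$, we obtain
$$\begin{aligned}Q(z_{k+1}-z_k,g_k)&=-\tfrac{s\epsilon}2\big\langle\hat y,\,2v^\circ+(\kappa+1)g_k\big\rangle+O(n_k/k)\\&=-\tfrac12s(s+1)^2\epsilon\,n_k+O(n_k/k).\end{aligned}$$

The actual step is $v_k=z_{k+1}-z_k+b_k/\Lambda$, where $b_k=g_{k+1}-g_k$. The vector $b_k$ is orthogonal to every $g_l$ with $l>k$. Hence
$$\langle b_k,y_k\rangle=\langle b_k,g_k\rangle=-\|b_k\|^2=n_{k+1}-n_k=O(n_k/k).$$
By (15), $z_{k+1}-z_k$ is a combination of $y_k$ and $g_k$ with bounded coefficients. Adding $b_k/\Lambda$ therefore changes $Q$ by $O(n_k/k)$, and
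$$Q(v_k,g_k)=n_k\Big(-\tfrac12s(s+1)^2k^{-1/2}+O(1/k)\Big).$$
This is negative for all large $k$. Together with Appendix E.2, this proves part 2 of Theorem 3.7. ∎
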